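\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\INR}{\mathsf{INR}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\STG}{\mathrm{STG}}
\newcommand{\mscr}{\mathscr}
\newcommand{\what}{\widehat}
\newcommand{\ra}{\rightarrow}

\title{A Short Proof of the Two-Bit Gap Under Limited Receiver Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Receivers joined by links of finite capacity can remove part of the interference they see. For the two-user single-antenna Gaussian interference channel with conferencing decoders, Wang and Tse showed that a two-round strategy comes within two bits per user of an explicit outer bound, for all channel gains and link capacities. Their proof works out the faces of an achievable region in each of three interference regimes and removes one face by time-sharing. Is it necessary to find these faces at all? We prove the same theorem, with the same inner and outer regions and the same constant, by writing down the rates of the four sub-messages directly. Both private messages start at full rate; if this overloads a receiver, \emph{that receiver lowers its own private rate and decodes first}. The one rule covers weak, mixed, and strong interference and needs no Fourier--Motzkin elimination. It also shows that the two-bit gap holds without time-sharing. Complete proofs of the coding theorem and the outer bound are included.
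\end{abstract}

\section{Introduction}
Links that share a wireless medium interfere with each other, and much of what is known about the cost of this interference comes from approximations with a guaranteed gap. For the two-user Gaussian interference channel, Etkin, Tse, and Wang \cite{ETW} showed that the superposition scheme of Han and Kobayashi \cite{HK}, with private signals arriving at the noise level of the unintended receiver, is within one bit of capacity. Telatar and Tse \cite{TT} obtained such a guarantee for a wider class of channels.

Receivers that can talk to each other do better. Simeone et al.\ \cite{Simeone} studied conferencing decoders in the compound multiple access channel, and Prabhakaran and Viswanath \cite{PV} approximated the sum capacity of the interference channel with in-band receiver cooperation. For out-of-band cooperation, Wang and Tse \cite{WT} determined the whole capacity region to within two bits per user. In their strategy one receiver forwards a bin index of its quantized signal, and the other decodes and replies with a bin index of the common messages. Ashraphijuo, Aggarwal, and Wang \cite{AAW} extended the result to multiple antennas, and Farsani and Khandani \cite{FK} tightened the outer bound.

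Most of the work in \cite{WT} lies in comparing the inner and outer regions. Weak, mixed, and strong interference are treated separately, the first two by Fourier--Motzkin elimination and the third by a second strategy. This leaves more than thirty bounds to be matched with outer bounds. One further bound has no match, and a six-case study of corner points shows that it disappears under time-sharing between the two processing orders. The proof in \cite{AAW} merges the three regimes by using a different power split, but it also derives the bounds of each processing order and then removes two of them by taking a convex hull. Can the comparison be made without deriving these bounds?

In this paper we make it one point at a time. Given a point of the outer region, we subtract two bits from each coordinate, name a processing order and four sub-message rates by a closed formula, and check the nine decoding constraints. Four of them hold by the design of the formula, and the other five take a few lines each. The common rates are allowed to be negative until the last step, so points near the axes need no separate treatment. We obtain the main theorem of \cite{WT} for all channel parameters, with its power split and quantization distortion unchanged, and with the union of the two inner regions in place of their convex hull.

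The rate split and its verification are the contribution of this paper. The strategy, its decoding constraints, the outer region, and the genie signals are due to Wang and Tse, as are two estimates pointed out in Appendix \ref{app_Loss}. We prove all of the facts we need about them, using only textbook properties of entropy and typical sequences \cite{CT}.

Section \ref{sec_Formulation} sets up the model, and Section \ref{sec_Motivation} explains where the rate split comes from. Section \ref{sec_Strategy} recalls the strategy and its rates. Section \ref{sec_Gap} gives the outer bounds and proves the two-bit theorem. The appendices contain the error analysis, the converse, and the numerical estimates.

\section{Problem Formulation}\label{sec_Formulation}

\subsection{Channel Model}
Throughout, $(i,j)$ stands for either $(1,2)$ or $(2,1)$. Receiver $i$ observes
\begin{align}
y_i = h_{ii}x_i + h_{ij}x_j + z_i,
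\end{align}
where the gains are arbitrary fixed complex numbers and the noises are $\mathcal{CN}(0,1)$, independent across receivers and time. Put $\SNR_i := |h_{ii}|^2$ and $\INR_i := |h_{ij}|^2$. A noiseless link of capacity $\C_{ij}\in[0,\infty)$ leads from receiver $i$ to receiver $j$.

\subsection{Strategies, Rates, and Capacity Region}
\begin{definition}[Strategy]
In a strategy of length $N$, the messages $m_1,m_2$ are independent and uniform on sets of sizes $M_1,M_2$. Transmitter $i$ maps $m_i$ to $x_i^N$, subject to $\frac1N\sum_n \mathrm{E}|x_i[n]|^2\le 1$. At time $n$, receiver $i$ sends a symbol $u_{ij}[n]$ that is a function of $(y_i^{n-1},u_{ji}^{n-1})$. The product of the alphabet sizes of $u_{ij}[1],\ldots,u_{ij}[N]$ is at most $2^{N\C_{ij}}$. Finally, receiver $i$ estimates $m_i$ from $(y_i^N,u_{ji}^N)$.
\end{definition}

\begin{definition}[Capacity Region]
The capacity region $\mscr{C}$ is the closure of the set of nonnegative pairs $(R_1,R_2)$ for which there are strategies with $M_i\ge 2^{NR_i}$ whose probability of error tends to zero as $N\ra\infty$.
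\end{definition}

\subsection{Notations}
We write $v^n=(v[1],\ldots,v[n])$ and $(r)^+=\max\{r,0\}$. The Minkowski sum of two sets is denoted by $\oplus$ and the convex hull by $\mathrm{conv}$. Logarithms are binary.

\section{Motivation of the Rate Split}\label{sec_Motivation}
This section is informal, and the proofs do not rely on it.

The receiver that speaks first quantizes at the level of its own private signal, so whatever lies below that level is hidden from the other receiver. Nothing is wasted if its private message fills those levels. Wang and Tse \cite[Section III]{WT} use this observation to motivate choosing the processing order from the weights of a weighted sum rate. We use it to choose the order from the target point itself.

Start with both private messages at full rate and let the common messages make up the rest of the target. This keeps the common rates as small as possible, which eases decoding. The danger is that a receiver may be unable to resolve its own private message together with the other user's common message. Call such a receiver \emph{overloaded}. It has to give up some private rate, so it should not be the one that quantizes. It should decode first.

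As an illustration, take the asymmetric linear deterministic example of \cite[Section III]{WT}. The users send bits $\alpha_1,\alpha_2,\alpha_3$ and $\beta_1,\beta_2,\beta_3$, the links have $\C_{12}=2$ and $\C_{21}=1$, and modulo $2$
\begin{align*}
y_1=(\alpha_1,\ \alpha_2+\beta_1),\qquad y_2=(\alpha_1+\beta_1,\ \alpha_2+\beta_2,\ \alpha_3+\beta_3).
\end{align*}
Only $\beta_2$ and $\beta_3$ are private. For the target $(3,1)$, receiver 2 starts with two private bits and three common bits of user 1 to resolve. Even with $y_1$ and $\beta_1$ in hand it has just four independent equations, so it is overloaded. It keeps the single private bit $\beta_2$, decodes first with the help of $y_1$, and returns $\alpha_3$ to receiver 1. With $\beta_1=\beta_3=0$ this reaches the target.

\section{The Two-Round Strategy}\label{sec_Strategy}
We now recall the strategy of \cite{WT} and give short names to the terms in its rate constraints.

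\subsection{Transmission Scheme}
Each message has a common and a private part. The input is $x_i=x_{ic}+x_{ip}$, with independent $x_{ic}\sim\mathcal{CN}(0,1-Q_i)$ and $x_{ip}\sim\mathcal{CN}(0,Q_i)$. As in \cite[Appendix A]{WT},
\begin{align}\label{eq_Power}
Q_i := \begin{cases} 1/\max\{1,\INR_j\}, & \SNR_i>\INR_j,\\ 0, & \SNR_i\le \INR_j.\end{cases}
\end{align}
The private signal reaches its own receiver with power $\SNR_{ip}:=Q_i\SNR_i$. Receiver $i$ treats $x_{jp}$ as noise, so its noise floor is $\sigma_i:=1+Q_j\INR_i\in[1,2]$.

\subsection{Cooperative Protocol}
In strategy $\STG_{j\ra i\ra j}$, receiver $j$ quantizes its signal according to $\what{y}_j=y_j+\what{z}_j$, where $\what{z}_j\sim\mathcal{CN}(0,\Delta_j)$ is independent of everything else and
\begin{align}\label{eq_Distortion}
\Delta_j:=\max\{1,\SNR_{jp}\}.
\end{align}
It sends a bin index of the quantization codeword. Receiver $i$ decodes its own message and the other common message, and replies with a bin index of the two common messages. Receiver $j$ decodes last.

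Given $(x_{ip},x_{ic},x_{jc})$, the variance of $y_i$ is $\sigma_i$ and the covariance matrix of $(y_i,\what{y}_j)$ has determinant
\begin{align}
K_i:=(1+\Delta_j)\sigma_i+\SNR_{jp}.
\end{align}
The link rate spent on describing what receiver $i$ does not decode is therefore
\begin{align}\label{eq_Xi}
\xi_i:=I(\what{y}_j;y_j|x_{ip},x_{ic},x_{jc},y_i)=\log\frac{K_i}{\sigma_i\Delta_j}.
\end{align}

\subsection{Achievable Rates}
For $T\subseteq\{ip,ic,jc\}$, let $x_T$ collect the inputs indexed by $T$, and let $x_{T^c}$ collect the rest of these three. Define
\begin{align}
f_i&:=I(x_T;y_i|x_{T^c}),\qquad \what{f}_i:=I(x_T;y_i,\what{y}_j|x_{T^c}),\\
f_i^*&:=\min\big\{f_i+(\C_{ji}-\xi_i)^+,\ \what{f}_i\big\}.\label{eq_Star}
\end{align}
Five sets $T$ occur, and for these the letter $f$ is replaced by $a,e,b,d,g$ as in Table \ref{tab_Terms}. By the chain rule, $f_i$, $\what{f}_i$, and $f_i^*$ do not decrease when $T$ grows. Also
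\begin{align}\label{eq_Sandwich}
0\le f_i\le f_i^*\le f_i+\C_{ji}.
\end{align}

\begin{table}[htbp]
\caption{Terms of the inner and outer bounds, where $\bar{Q}_i:=1/(1+\INR_j)$}
\label{tab_Terms}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
$T$ & Inner term $f_i$ & Outer term $\bar{f}_i$\\ \hline
$\{ip\}$ & $a_i=\log(1+\SNR_{ip}/\sigma_i)$ & $\bar{a}_i=\log(1+\bar{Q}_i\SNR_i)$\\
$\{jc\}$ & $e_i=\log\big((1+\INR_i)/\sigma_i\big)$ & $\bar{e}_i=\log(1+\INR_i)$\\
$\{ip,jc\}$ & $b_i=\log\big((1+\INR_i+\SNR_{ip})/\sigma_i\big)$ & $\bar{b}_i=\log(1+\INR_i+\bar{Q}_i\SNR_i)$\\
$\{ip,ic\}$ & $d_i=\log(1+\SNR_i/\sigma_i)$ & $\bar{d}_i=\log(1+\SNR_i)$\\
$\{ip,ic,jc\}$ & $g_i=\log\big((1+\INR_i+\SNR_i)/\sigma_i\big)$ & $\bar{g}_i=\log(1+\INR_i+\SNR_i)$
\end{tabular}
\end{table}

\begin{theorem}[Achievable Rates of $\STG_{2\ra1\ra2}$]\label{thm_Coding}
Let $\mscr{R}_{2\ra1\ra2}$ be the set of pairs $(R_{1p}+R_{1c},R_{2p}+R_{2c})$ formed from nonnegative rates that obey the following constraints.

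\noindent\emph{At receiver 1:}
\begin{align}
R_{1p}&\le a_1^*\tag{C1}\label{C1}\\
R_{2c}&\le e_1^*\tag{C2}\label{C2}\\
R_{1p}+R_{2c}&\le b_1^*\tag{C3}\label{C3}\\
R_{1p}+R_{1c}&\le d_1^*\tag{C4}\label{C4}\\
R_{1p}+R_{1c}+R_{2c}&\le g_1^*\tag{C5}\label{C5}
\end{align}
\emph{At receiver 2:}
\begin{align}
R_{2p}&\le a_2\tag{C6}\label{C6}\\
R_{2p}+R_{2c}&\le d_2+\C_{12}\tag{C7}\label{C7}\\
R_{2p}+R_{1c}&\le b_2+\C_{12}\tag{C8}\label{C8}\\
R_{2p}+R_{2c}+R_{1c}&\le g_2+\C_{12}\tag{C9}\label{C9}
\end{align}
Then $\mscr{R}_{2\ra1\ra2}\subseteq\mscr{C}$.
\end{theorem}
\begin{IEEEproof}
Each constraint is a union bound over the message triples whose wrong codewords form one set $T$. Appendix \ref{app_Coding} gives the argument in full.
\end{IEEEproof}

These are exactly the constraints of \cite[Theorem 4.3]{WT}. Exchanging the users gives $\mscr{R}_{1\ra2\ra1}$, and the inner region of \cite{WT} is $\mscr{R}:=\mathrm{conv}\{\mscr{R}_{2\ra1\ra2}\cup\mscr{R}_{1\ra2\ra1}\}$. The next observation lets us ignore the signs of the common rates.

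\begin{lemma}[Negative common rates]\label{lem_Negative}
If four real numbers with $R_{1p},R_{2p}\ge0$ satisfy \eqref{C1}--\eqref{C9}, then $\big((R_{1p}+R_{1c})^+,(R_{2p}+R_{2c})^+\big)\in\mscr{R}_{2\ra1\ra2}$.
\end{lemma}
\begin{IEEEproof}
Delete a common rate from the left side of any constraint. What remains is either zero, or the left side of another constraint at the same receiver whose right side is no larger. Hence a negative common rate can be replaced by zero without violating any constraint. Doing so for each user gives a nonnegative solution whose totals are at least the stated ones, and lowering rates preserves the constraints.
\end{IEEEproof}

\section{The Capacity Region to within 2 Bits}\label{sec_Gap}
We first state the outer bounds and the main theorem, and then give the rate split that proves it.

\subsection{Outer Bounds}
Besides the barred terms of Table \ref{tab_Terms}, we need
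\begin{align}
\mu_i(q):=\log\Big(1+\SNR_j+\INR_i+q\big(\SNR_i+\INR_j+|h_{11}h_{22}-h_{12}h_{21}|^2\big)\Big).
\end{align}
This is the log-determinant of the covariance matrix of $(y_1,y_2)$ when $x_i$ and $x_j$ are independent with variances $q$ and $1$. Put $\mu:=\mu_1(1)=\mu_2(1)$.

\begin{lemma}[Outer region]\label{lem_Outer}
Let $\overline{\mscr{C}}$ be the set of nonnegative $(R_1,R_2)$ such that, for both choices of $(i,j)$,
\begin{align}
R_i&\le \bar{d}_i+\C_{ji}\tag{O1}\label{O1}\\
R_i&\le \bar{a}_i+\bar{e}_j=\log(1+\SNR_i+\INR_j)\tag{O2}\label{O2}\\
R_1+R_2&\le \bar{b}_1+\bar{b}_2+\C_{12}+\C_{21}\tag{O3}\label{O3}\\
R_1+R_2&\le \bar{a}_i+\bar{g}_j+\C_{ij}\tag{O4}\label{O4}\\
R_1+R_2&\le \mu\tag{O5}\label{O5}\\
R_i+2R_j&\le \min\big\{\bar{b}_i+\bar{a}_j+\C_{ji},\ \mu_i(\bar{Q}_i)\big\}+\bar{g}_j+\C_{ij}.\tag{O6}\label{O6}
\end{align}
Then $\mscr{C}\subseteq\overline{\mscr{C}}$.
\end{lemma}
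\begin{IEEEproof}
For an arbitrary code, the entropy of the interference caused by a user behaves like a common rate. Appendix \ref{app_Outer} derives one-line constraints on these two entropies and adds them so that the entropies cancel.
\end{IEEEproof}

Written out, \eqref{O1}--\eqref{O6} are the bounds of \cite[Lemma 5.1]{WT}.

\subsection{The Two-Bit Theorem}
\begin{theorem}[Two-bit gap]\label{thm_Main}
For all complex channel gains and all $\C_{12},\C_{21}\ge0$, with the power split \eqref{eq_Power} and the distortion \eqref{eq_Distortion},
\begin{align}
\mscr{R}\subseteq\mscr{C}\subseteq\overline{\mscr{C}}\subseteq\big(\mscr{R}_{2\ra1\ra2}\cup\mscr{R}_{1\ra2\ra1}\big)\oplus[0,2]^2\subseteq\mscr{R}\oplus[0,2]^2.
\end{align}
\end{theorem}
\begin{IEEEproof}
Time-sharing makes $\mscr{C}$ convex, so the first inclusion follows from Theorem \ref{thm_Coding}. The second is Lemma \ref{lem_Outer}. The third follows from Lemma \ref{lem_Split} below, since $R-(R-2)^+\in[0,2]$ for $R\ge0$. The fourth holds by the definition of $\mscr{R}$.
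\end{IEEEproof}

With the union left out of the chain, this is \cite[Theorem 5.4]{WT}.

\subsection{The Rate Split}
\begin{lemma}[One processing order suffices for each point]\label{lem_Split}
If $(R_1,R_2)\in\overline{\mscr{C}}$, then $\big((R_1-2)^+,(R_2-2)^+\big)$ lies in $\mscr{R}_{2\ra1\ra2}$ or in $\mscr{R}_{1\ra2\ra1}$.
\end{lemma}
\begin{IEEEproof}
We use the following comparison of inner and outer terms, which is proved in Appendix \ref{app_Loss}.

\begin{claim}\label{claim_Loss}
For all channel parameters,
\begin{align}
\bar{f}_i&\le f_i+1\quad\text{for } f\in\{a,e,d,g\},\label{L1}\\
\min\{\bar{g}_1+\bar{a}_2+\C_{21},\ \mu\}&\le g_1^*+a_2+4.\label{L2}
\end{align}
If $Q_1>0$, then also
\begin{align}
\min\{\bar{b}_1+\bar{a}_2+\C_{21},\ \mu_1(\bar{Q}_1)\}&\le b_1^*+a_2+4,\label{L3}\\
\min\{\bar{b}_1+\bar{b}_2+\C_{21},\ \bar{a}_1+\bar{g}_2\}&\le b_1^*+b_2+4.\label{L4}
\end{align}
\end{claim}

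\noindent\emph{Choice of the order.}
Put $r_i:=R_i-2$, which may be negative. By \eqref{O2} and \eqref{L1},
\begin{align}\label{eq_Common}
r_j-a_j\le e_i\le e_i^*\le b_i^*.
\end{align}
Say that receiver $i$ is \emph{overloaded} if $a_i+(r_j-a_j)>b_i^*$. By \eqref{eq_Common}, an overloaded receiver has $a_i>0$, and hence $Q_i>0$. The lemma is symmetric in the users, so we may number them so that one of the following holds:
\begin{itemize}
\item[(A)] receiver 1 is overloaded;
\item[(B)] neither receiver is overloaded, and $Q_1\ge Q_2$.
\end{itemize}

\noindent\emph{Choice of the rates.}
Use $\STG_{2\ra1\ra2}$ with
\begin{align}\label{eq_Split}
R_{2p}=a_2,\qquad R_{2c}=r_2-a_2,\qquad R_{1p}=\min\{a_1,\ b_1^*-R_{2c}\},\qquad R_{1c}=r_1-R_{1p}.
\end{align}
The totals are $r_1$ and $r_2$, and the private rates are nonnegative by \eqref{eq_Common}. By Lemma \ref{lem_Negative} it remains to check the nine constraints.

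\noindent\emph{Verification.}
Constraints \eqref{C1}, \eqref{C2}, \eqref{C3}, and \eqref{C6} are immediate from \eqref{eq_Common} and \eqref{eq_Split}.

Constraint \eqref{C4} reads $r_1\le d_1^*$. If $Q_1>0$, then $\INR_2<\SNR_1$, and \eqref{O2} gives $R_1\le\log(4+2\SNR_1)\le d_1+2$. If $Q_1=0$, then we are in (B) and $Q_2=0$. Thus $\sigma_1=\Delta_2=\xi_1=1$, and by \eqref{O1} and \eqref{O2},
\begin{align*}
d_1^*\ge\min\big\{\bar{d}_1+\C_{21}-1,\ \log(1+\SNR_1+\INR_2/2)\big\}\ge R_1-1.
\end{align*}

Constraint \eqref{C5} reads $r_1+r_2\le g_1^*+a_2$. It follows from \eqref{O4} with $i=2$, \eqref{O5}, and \eqref{L2}.

Constraint \eqref{C7} reads $r_2\le d_2+\C_{12}$. It follows from \eqref{O1} and \eqref{L1}.

Finally consider \eqref{C8} and \eqref{C9}. In case (A) we have $R_{1p}=b_1^*+a_2-r_2$ and $Q_1>0$, and they read
\begin{align*}
r_1+r_2\le b_1^*+b_2+\C_{12},\qquad r_1+2r_2\le b_1^*+a_2+g_2+\C_{12}.
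\end{align*}
The first follows from \eqref{O3}, \eqref{O4} with $i=1$, and \eqref{L4}. The second follows from \eqref{O6} with $i=1$, \eqref{L3}, and \eqref{L1}, which use five of the six bits subtracted. In case (B) we have $R_{1p}=a_1$, and they read
\begin{align*}
a_2+(r_1-a_1)\le b_2+\C_{12},\qquad r_1+r_2\le a_1+g_2+\C_{12}.
\end{align*}
The first holds by \eqref{eq_Sandwich}, because receiver 2 is not overloaded. The second follows from \eqref{O4} with $i=1$ and \eqref{L1}.
\end{IEEEproof}

\begin{remark}[Other distortions]
The only property of \eqref{eq_Distortion} that the proofs use is $\max\{1,\SNR_{jp}\}\le\Delta_j\le1+\SNR_{jp}$. Theorem \ref{thm_Main} therefore holds for all distortions in this range.
\end{remark}

\appendices

\section{Proof of Theorem \ref{thm_Coding}}\label{app_Coding}
As in \cite{WT}, the codebooks are the superposition codebooks of \cite{CMGE}, and receiver 1 decodes messages without first identifying the quantization codeword, an idea from \cite{Kim} and \cite{ADT}. We shorten the analysis in two places. The two common messages are binned as a pair, and the quantization codeword is selected by rejection sampling, a familiar device in channel simulation (see, e.g., \cite{HJMR}).

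Fix $\epsilon>0$. \emph{Typical} means jointly weakly $\epsilon$-typical \cite{CT} for the Gaussian law of Section \ref{sec_Strategy}, with any variable of variance zero left out. A typical pair $(v,w)$ for variables $(V,W)$ satisfies
\begin{align}\label{eq_Ratio}
2^{N(I(V;W)-3\epsilon)}\le p(v|w)/p(v)\le 2^{N(I(V;W)+3\epsilon)}.
\end{align}
Let $V^N$ be i.i.d.\ with the law of $V$ and independent of a sequence $W^N$ of any distribution. Integrating the left inequality over $v$ gives
\begin{align}\label{eq_Packing}
\Pr\{(V^N,W^N)\text{ is typical}\}\le 2^{-N(I(V;W)-3\epsilon)}\Pr\{W^N\text{ is typical}\}.
\end{align}

\subsection{Construction of the Code}
\noindent\emph{Codebooks:}
Sub-message $m_s$ takes $M_s=\lceil2^{N(R_s-11\epsilon)}\rceil$ values, for $s\in\{1p,1c,2p,2c\}$. Let $J:=I(y_2;\what{y}_2)$. Draw codewords $x_{ic}^N(m_{ic})$ and $x_{ip}^N(m_{ic},m_{ip})$, and $\lceil2^{N(J+4\epsilon)}\rceil$ quantization codewords $\what{y}_2^N(k)$, each i.i.d.\ from its marginal law. Give each $k$ a uniform bin index among $\lfloor2^{N\C_{21}}\rfloor$ values, and each pair $(m_{1c},m_{2c})$ a uniform bin index among $\lfloor2^{N\C_{12}}\rfloor$ values. All these choices are independent. Each transmitter sends the sum of its two codewords.

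\noindent\emph{Quantization:}
Receiver 2 scans the quantization codewords in order. It rejects a word $v$ that is not typical with $y_2^N$. Otherwise it accepts $v$ with probability $2^{-N(J+3\epsilon)}p(v|y_2^N)/p(v)$, which is at most $1$ by \eqref{eq_Ratio}. Let $k_0$ be the first accepted index, or $1$ if there is none. Receiver 2 sends the bin index of $k_0$.

\noindent\emph{Decoding:}
A triple $(m_{1p},m_{1c},m_{2c})$ \emph{passes} at receiver 1 if its codewords, $y_1^N$, and some quantization codeword in the announced bin are typical. Receiver 1 picks a passing triple, outputs its own part, and sends the bin index of the common pair. A triple $(m_{2p},m_{2c},m_{1c})$ passes at receiver 2 if its codewords and $y_2^N$ are typical and its common pair is in the announced bin. Receiver 2 outputs its own part of a passing triple.

\subsection{Analysis}
\noindent\emph{The true triple:}
Let $\tau$ be the probability that a word drawn from $p(\cdot|y_2^N)$ is typical with $y_2^N$. By the law of large numbers, $\tau\ra1$ in probability. Condition on the transmitted codewords and the noises. Each trial of the quantizer succeeds with probability $2^{-N(J+3\epsilon)}\tau$, and an accepted word has law $p(\cdot|y_2^N)$ conditioned on an event of probability $\tau$. So the law of $\what{y}_2^N(k_0)$ is within total variation $1-\tau+\exp(-2^{N\epsilon}\tau)$ of $p(\cdot|y_2^N)$. By the law of large numbers again, the true triple passes at receiver 1 with probability tending to one.

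\noindent\emph{Wrong triples:}
The \emph{type} of a wrong triple at receiver $i$ is the set $T$ of its codewords whose indices differ from the transmitted ones. Since $ic\in T$ forces $ip\in T$, the types are the five sets in Table \ref{tab_Terms}. If type $T$ occurs at all, then $M_s\ge2$, and so $R_s>11\epsilon$, for some $s\in T$. The number of triples of that type is then at most
\begin{align}\label{eq_Count}
\prod_{s\in T}M_s\le 8\cdot2^{N(\sum_{s\in T}R_s-11\epsilon)}.
\end{align}

Fix a triple of type $T$ at receiver 1. Its codewords in $T$ are independent of its other codewords, $y_1^N$, and $\what{y}_2^N(k_0)$ taken together. We apply \eqref{eq_Packing} three times.
\begin{enumerate}
\item The triple is typical with $y_1^N$ with probability at most $2^{-N(f_1-3\epsilon)}$.
\item It is typical with $(y_1^N,\what{y}_2^N(k_0))$ with probability at most $2^{-N(\what{f}_1-3\epsilon)}$.
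\item For fixed $k$, the word $\what{y}_2^N(k)$ is independent of the triple's codewords and $y_1^N$, and $I(\what{y}_2;x_{1p},x_{1c},x_{2c},y_1)=J-\xi_1$. So the triple is typical with $(y_1^N,\what{y}_2^N(k))$ with probability at most $2^{-N(f_1+J-\xi_1-6\epsilon)}$. Given all codewords, the noises, and $k_0\ne k$, the index $k$ shares the bin of $k_0$ with probability at most $2\cdot2^{-N\C_{21}}$. Summing over $k$, the triple passes through some $k\ne k_0$ with probability at most $4\cdot2^{-N(f_1+\C_{21}-\xi_1-10\epsilon)}$.
\end{enumerate}
Use the first bound if $\C_{21}\le\xi_1$, and the sum of the other two otherwise. In either case the triple passes with probability at most $5\cdot2^{-N(f_1^*-10\epsilon)}$. By \eqref{eq_Count} and \eqref{C1}--\eqref{C5}, the probability that some wrong triple passes is $O(2^{-N\epsilon})$.

Since receiver 1 errs with vanishing probability, we may analyze receiver 2 as though it were handed the bin index of the true common pair. Its true triple passes with probability tending to one. Type $\{1c\}$ does not affect its output. A triple of type $\{2p\}$ passes with probability at most $2^{-N(a_2-3\epsilon)}$. A triple of any other type has a wrong common pair, so it passes with probability at most $2\cdot2^{-N(f_2+\C_{12}-3\epsilon)}$. By \eqref{eq_Count} and \eqref{C6}--\eqref{C9}, the error probability of receiver 2 also vanishes.

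\noindent\emph{Causality and power:}
Send $B$ independent blocks followed by two silent ones, and carry the two bin indices of each block during the next two blocks. A transmitter whose total energy would exceed $N(B+2)$ stays silent instead. For fixed $B$ this event has vanishing probability as $N\ra\infty$. Fix a realization of the codebooks, the bins, and the quantizer's random numbers whose error probability is at most the average. User $i$ obtains rate at least $\frac{B}{B+2}(R_{ip}+R_{ic}-22\epsilon)$, and other lengths are reached by padding. Letting $\epsilon\ra0$ and $B\ra\infty$ proves the theorem.

\section{Proof of Lemma \ref{lem_Outer}}\label{app_Outer}
The cancellation of interference entropies goes back to \cite{EC}, \cite{ETW}, and \cite{TT}, and reading them as common rates is close to the deterministic view of \cite{BT}. We use the genie signals of \cite{WT}, but bound each mutual information only once.

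Consider strategies of rates $(R_1,R_2)$ with vanishing error probability. We omit superscripts $N$ and terms that vanish as $N\ra\infty$, and we divide entropies and mutual informations by $N$. We also subtract the entropy of $\mathcal{CN}(0,1)$ from differential entropies once per complex coordinate, so that the noises have entropy zero. The sequence $u_{ji}$ is a function of $(y_1,y_2)$ and has entropy at most $\C_{ji}$. Fano's inequality, data processing, and the independence of the inputs therefore give
\begin{align}
R_i\le I(x_i;y_i)+\C_{ji},\qquad R_i\le I(x_i;y_1,y_2|x_j),\qquad R_1+R_2\le I(x_1,x_2;y_1,y_2).
\end{align}
Let $s_i:=h_{ji}x_i+\widetilde{z}_j$, where $\widetilde{z}_j$ is a fresh independent copy of the noise, and put
\begin{align*}
t_i:=I(x_i;s_i)=h(s_i)=h(y_j|x_j).
\end{align*}
The chain rule yields
\begin{alignat}{2}
t_i&=h(s_i)&&\le\bar{e}_j,\label{T1}\\
R_i&\le I(x_i;y_1,y_2|x_j)=t_i+h(y_i|y_j,x_j)&&\le t_i+\bar{a}_i,\label{T2}\\
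R_i-\C_{ji}&\le I(x_i;s_i,y_i)=t_i+h(y_i|s_i)-t_j&&\le t_i+\bar{b}_i-t_j,\label{T3}\\
R_i-\C_{ji}&\le I(x_i;y_i|x_j)=h(y_i|x_j)&&\le\bar{d}_i,\label{T4}\\
R_i-\C_{ji}&\le I(x_i;y_i)=h(y_i)-t_j&&\le\bar{g}_i-t_j,\label{T5}\\
R_1+R_2&\le I(x_1,x_2;y_1,y_2)=h(y_1,y_2)&&\le\mu,\label{T6}\\
R_1+R_2&\le I(x_1,x_2;s_i,y_1,y_2)=t_i+h(y_1,y_2|s_i)&&\le t_i+\mu_i(\bar{Q}_i).\label{T7}
\end{alignat}
The last step of each line replaces an entropy $h(V|W)$ by its value for independent i.i.d.\ $\mathcal{CN}(0,1)$ inputs. For those inputs $x_i$ has variance $\bar{Q}_i$ given $s_i$, and also given $(y_j,x_j)$, which gives the stated values. To justify the replacement, let $\Lambda W$ be the best linear estimate of $V$ from $W$ for those inputs, applied symbol by symbol. For the actual inputs, $h(V|W)\le h(V-\Lambda W)\le\log\det\Sigma$, where $\Sigma$ is the time-averaged covariance matrix of $V-\Lambda W$. The inputs and noises are independent, so $\Sigma$ can only grow in the positive semidefinite order when the two average input variances are raised to $1$.

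Now \eqref{T4} is \eqref{O1}, and \eqref{T6} is \eqref{O5}. The other bounds are sums in which $t_1$ and $t_2$ cancel. With a subscript indicating the user to which a line is applied,
\begin{itemize}
\item \eqref{O2} is \eqref{T1}$_i$ + \eqref{T2}$_i$;
\item \eqref{O3} is \eqref{T3}$_1$ + \eqref{T3}$_2$;
\item \eqref{O4} is \eqref{T2}$_i$ + \eqref{T5}$_j$;
\item the two parts of \eqref{O6} are \eqref{T3}$_i$ + \eqref{T2}$_j$ + \eqref{T5}$_j$ and \eqref{T7}$_i$ + \eqref{T5}$_j$.
\end{itemize}
Since $\overline{\mscr{C}}$ is closed, it contains $\mscr{C}$.

\section{Proof of Claim \ref{claim_Loss}}\label{app_Loss}
The bound $K_1\le5\Delta_2$ in \eqref{eq_K} and the one-bit estimate \eqref{eq_OneBit} are adapted from \cite[Appendix C]{WT}.

\noindent(1) \emph{Terms without cooperation.}
For $f\in\{e,d,g\}$, \eqref{L1} follows from $\sigma_i\le2$. If $Q_i>0$ then $\bar{Q}_i\le Q_i$, and if $Q_i=0$ then $\bar{Q}_i\SNR_i<1$. In both cases $\bar{Q}_i\SNR_i\le1+\SNR_{ip}$. Using $\sigma_i\le 2$ and $b_i\ge0$, we get
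\begin{align}\label{eq_AB}
2^{\bar{a}_i}\le2+\SNR_{ip}\le2\cdot2^{a_i},\qquad 2^{\bar{b}_i}\le1+\sigma_i2^{b_i}\le3\cdot2^{b_i}.
\end{align}
This proves \eqref{L1}. For \eqref{L2}--\eqref{L4}, we compare each entry of the minimum \eqref{eq_Star} with the corresponding entry on the left side. From $K_1\le2+2\Delta_2+\SNR_{2p}$ and $\max\{1,\SNR_{2p}\}\le\Delta_2\le1+\SNR_{2p}$,
\begin{align}\label{eq_K}
K_1\le5\Delta_2,\qquad K_1\le4+3\SNR_{2p}\le6\cdot2^{a_2}.
\end{align}
In the statements about $b_1$ and $\what{b}_1$ below we assume $Q_1>0$, so that $Q_1\ge\bar{Q}_1$.

\noindent(2) \emph{First entries.}
By \eqref{eq_Xi} and \eqref{eq_K}, $\xi_1+\log\sigma_1\le\log5$. Hence
\begin{align}
g_1-\xi_1\ge\bar{g}_1-\log5,\qquad b_1-\xi_1\ge\bar{b}_1-\log5.
\end{align}
Together with \eqref{eq_AB}, the loss is at most $\log10$ in \eqref{L2} and \eqref{L3}, and at most $\log15$ in \eqref{L4}. Both are less than $4$.

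\noindent(3) \emph{Second entries.}
Adding $\what{z}_2$ to $y_2$ cannot decrease a covariance determinant. So $\what{g}_1\ge\mu-\log K_1$ and $\what{b}_1\ge\mu_1(Q_1)-\log K_1$, and by \eqref{eq_K},
\begin{align}
\what{g}_1+a_2\ge\mu-\log6,\qquad \what{b}_1+a_2\ge\mu_1(\bar{Q}_1)-\log6.
\end{align}
This finishes \eqref{L2} and \eqref{L3}. Finally, the chain rule and the independence of the inputs give $\what{b}_1=\what{a}_1+I(x_{2c};y_1,\what{y}_2|x_{1c})\ge a_1+I(x_{2c};\what{y}_2)$. Since $\Delta_2\le1+\SNR_{2p}$,
\begin{align}\label{eq_OneBit}
I(x_{2c};\what{y}_2)=\log\frac{1+\INR_2+\SNR_2+\Delta_2}{1+\INR_2+\SNR_{2p}+\Delta_2}\ge g_2-b_2-1.
\end{align}
Therefore $\what{b}_1+b_2\ge a_1+g_2-1\ge\bar{a}_1+\bar{g}_2-3$, which finishes \eqref{L4}.

\begin{thebibliography}{99}

\bibitem{ETW}
R.~H. Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.

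\bibitem{HK}
T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, 1981.

\bibitem{TT}
E.~Telatar and D.~N.~C. Tse, ``Bounds on the capacity region of a class of interference channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.

\bibitem{Simeone}
O.~Simeone, D.~G\"und\"uz, H.~V. Poor, A.~Goldsmith, and S.~Shamai, ``Compound multiple access channels with partial cooperation,'' arXiv:0807.4548, 2008.

\bibitem{PV}
V.~M. Prabhakaran and P.~Viswanath, ``Interference channels with destination cooperation,'' arXiv:0907.2702, 2009.

\bibitem{WT}
I-H. Wang and D.~N.~C. Tse, ``Interference mitigation through limited receiver cooperation,'' arXiv:0911.2053, 2009; \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011. Section and theorem numbers refer to the preprint.

\bibitem{AAW}
M.~Ashraphijuo, V.~Aggarwal, and X.~Wang, ``On the capacity and degrees of freedom regions of MIMO interference channels with limited receiver cooperation,'' arXiv:1308.3310, 2013.

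\bibitem{FK}
R.~K. Farsani and A.~K. Khandani, ``Novel outer bounds and capacity results for the interference channel with conferencing receivers,'' arXiv:1512.05201, 2015.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{CMGE}
H.-F. Chong, M.~Motani, H.~K. Garg, and H.~El Gamal, ``On the Han--Kobayashi region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.

\bibitem{Kim}
Y.-H. Kim, ``Coding techniques for primitive relay channels,'' in \emph{Proc. Allerton Conf. Communication, Control, and Computing}, 2007.

\bibitem{ADT}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, 2010.

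\bibitem{EC}
A.~El Gamal and M.~H.~M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, 1982.

\bibitem{BT}
G.~Bresler and D.~N.~C. Tse, ``The two-user Gaussian interference channel: A deterministic view,'' \emph{Eur. Trans. Telecommun.}, vol.~19, pp.~333--354, 2008.

\end{thebibliography}

\end{document}
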